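# A Complexity Dichotomy for the Submodular Joint Replenishment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the submodular joint replenishment problem, known demands for $N$ item types over $T$ periods are met by orders whose cost is a monotone submodular function $K$ of the item types included. The aim is to minimize ordering plus holding costs. The problem is NP-hard for the classical additive cost, yet Cheung, Elmachtoub, Levi and Shmoys solved it in polynomial time for laminar costs. We determine where the boundary lies.

We associate with every $K$ an integer $\omega$, its *width*, which equals one exactly in the laminar case. For each fixed $K$, the problem can be solved with $O(T^{3\omega+2})$ arithmetic operations and has an exact linear programming formulation of that size. If $\omega\ge2$, then for all large $T$ some demands require exact formulations with $T^{\omega/2}$ inequalities. If $K$ is also rational, the Strong Exponential Time Hypothesis rules out time $O(T^{\omega-\varepsilon})$. Thus a class of cost functions has polynomial-size exact formulations if and only if its width is bounded. The same condition characterizes polynomial-time solvability for recursively enumerable classes given by lists of machines, assuming FPT $\ne$ W[1]. The lower bounds need only linear holding costs, with rates that depend on the item type and the period.

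**Keywords** Inventory Management · Joint Replenishment Problem · Submodular Function · Dynamic Programming · Extended Formulation

## 1 Introduction

The single-item inventory model of Wagner and Whitin (1958) is solved by a shortest path computation. With several item types that share setup costs it becomes the *joint replenishment problem (JRP)*. This problem is NP-hard even for the *additive* structure, in which an order pays one common charge and one charge per item type (Arkin et al. (1989)).

Cheung et al. (2016) allowed the setup cost to be any monotone submodular function, and studied three cases. For the *tree* and *cardinality* cases they gave constant factor approximations. In the *laminar* case, there is a list of machines, each able to produce a set of item types. Any two of these sets are nested or disjoint, and an order pays for the cheapest machines that cover it. Here they found an exact polynomial-time algorithm. They described this as surprising, and noted that the three cases had no evident mathematical relation. In this paper we ask which setup costs permit exact optimization, and we answer the question for all monotone submodular functions.

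Every such function $K$ has a canonical list of machines, which in general may cross. We measure how they cross by a game. Tokens are placed on item types. A machine may be run when it contains at most one token, and running it may move that token to another of its item types. The *width* $\omega$ of $K$ is the largest number of tokens, placed within a connected family of machines, with which every machine of the family can eventually be run.

Our main result is that the width determines the exponent of the problem up to a constant factor. Given the $m$ machines of $K$, we solve any instance with $(m+N)^{O(\omega^4)}T^{3\omega+2}$ arithmetic operations, and we give an exact linear program of the same size. This holds for arbitrary monotone holding costs. The key fact is that every schedule, viewed as a graph on its orders, has treewidth at most $3\omega+1$.

The lower bounds apply to each individual $K$ of width at least two. For large $T$, there are demands for which every exact linear program has at least $T^{\omega/2}$ inequalities. This statement uses no complexity assumption. For rational $K$, there is no $O(T^{\omega-\varepsilon})$ time algorithm unless the Strong Exponential Time Hypothesis (SETH) fails. In the proofs, each token stores a number in the timing of its orders, and linear holding costs with varying rates carry this number from one order to the next.

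Together these bounds give a dichotomy. A class of cost functions of bounded width, given by machine lists, is solvable in polynomial time and has compact exact formulations. A class of unbounded width has no such formulations. If it is recursively enumerable and FPT $\ne$ W[1], it does not even have a fully polynomial-time approximation scheme (FPTAS).

The three cases of Cheung et al. now lie on one scale. Laminar costs are precisely those of width one. Tree costs on $N\ge2$ item types have width $N-1$. A cardinality cost that is not laminar has width $N-a$, where $a$ is the largest order size that receives no discount. The theorem also gives tractable classes whose machines cross at every level of an arbitrarily deep hierarchy.

### 1.1 Literature Review

Exact dynamic programs for multi-item models go back to Zangwill (1966), Veinott (1969) and Kao (1979), and take exponential time in general. Arkin et al. (1989) studied how complexity depends on the production network. Anily et al. (2009) gave a compact exact linear program for a model with batch setup costs and ordered storage costs. To our knowledge, the laminar case was the most general submodular structure known to be polynomially solvable for arbitrarily many item types, and no classification was known.

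Later work on the submodular JRP concerns approximation. Following Nagarajan and Shi (2016), Bosman and Olver (2020) obtained a ratio of $O(\log\log\min(N,T))$. Levi et al. (2026) obtained a ratio of $O(k)$ for costs that depend on weighted totals in $k$ categories. Our results concern exact solution and do not affect these ratios.

The form of our theorems follows the classification of constraint satisfaction problems by treewidth (Grohe (2007), Marx (2010)). Here, however, the relevant graph is part of the solution and is not given in the input. Graphs of executions were used in a similar spirit for automata by Madhusudan and Parlato (2011). We borrow the parity proof of the mountain climbing theorem (see Goodman et al. (1989)), recursion over components with few neighbors (Arnborg et al. (1987)), and the passage from dynamic to linear programs (Martin et al. (1990)). The lower bounds use the grouping of Boolean variables as in Pătraşcu and Williams (2010), and reduction from the correlation polytope as in Fiorini et al. (2015).

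Section 2 defines the model and the width. Section 3 gives the algorithm, and Section 4 proves the lower bounds and the dichotomy. Section 5 treats special cases, and Section 6 concludes.

## 2 Submodular JRP

### 2.1 Model

Let $\mathcal N=\{1,\dots,N\}$ be the item types, and let $d_{it}\ge0$ be the demand for $i$ in period $t\in\{1,\dots,T\}$. A *cost function* is a monotone submodular function $K$ on subsets of $\mathcal N$ with $K(\emptyset)=0$. An item type with $K(\{i\})=0$ can be added to every order for free, so we assume $K(\{i\})>0$ for all $i$. We write $S+i$ for $S\cup\{i\}$.

A *schedule* orders a set $S_t\subseteq\mathcal N$ in each period and pays the setup cost $\sum_tK(S_t)$. It is feasible if every positive demand $d_{it}$ has an order of $i$ in some period $s\le t$. The latest such order serves the demand at a holding cost $H^i_{st}\ge0$, which is nonincreasing in $s$ and is zero if $d_{it}=0$. We seek a feasible schedule of least total cost.

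Holding costs are *linear* if $H^i_{st}=d_{it}(h^i_s+\dots+h^i_{t-1})$ for rates $h^i_t\ge0$. Their total is then $\sum_{i,t}h^i_tI^i_t$, where $I^i_t$ is the inventory of $i$ at the end of period $t$.

Given $K$ and the demands, an *exact formulation* is a polyhedron, in any dimension, with affine functions $c$ and $I^i_t$ on it, such that for all rates $h\ge0$ the minimum of $c+\sum h^i_tI^i_t$ equals the optimal cost. Its *size* is its number of inequalities.

### 2.2 Machines and Width

A set $F$ is *closed* if $K(F+i)>K(F)$ for all $i\notin F$. A *machine* is a nonempty closed set $F$ such that $K(F)<K(A)+K(B)$ for every partition of $F$ into nonempty sets $A$ and $B$. Let $m$ be the number of machines. The next lemma collects standard polymatroid facts.

**Lemma 1** *(a) For every $S$, the least cost of a collection of machines covering $S$ is $K(S)$.*

*(b) If nonempty sets $S_1,\dots,S_p$ cover a machine $F$ and $\sum_lK(S_l)\le K(F)$, then $p=1$ and $S_1=F$.*

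*(c) A nonempty intersection of two machines contains a machine.*

*Proof* Suppose a nonempty closed set $S$ is not a machine, so that $K(S)=K(A)+K(B)$ for some partition. Then $A$ is closed. For $i\notin S$ this follows from submodularity, and for $i\in B$ it follows from $K(A+i)+K(B)\ge K(S)+K(\{i\})$. The same holds for $B$. By induction, every closed set $S$ has a partition into machines of total cost $K(S)$.

Every set extends to a closed set of the same cost, and no cover of $S$ costs less than $K(S)$. This gives (a). Intersections of closed sets are closed by submodularity, which gives (c).

For (b), assign each element of $F$ to a set containing it. If two sets receive elements, the total cost exceeds $K(F)$. Hence one set contains $F$. There is no other set because costs are positive, and this set equals $F$ because $F$ is closed. $\square$

By (b), every description of $K$ as the cost of a cheapest cover lists all the machines. They index the nontrivial facets of the polymatroid of $K$ (Edmonds (1970)), so they can be extracted from a longer list by linear programming. Our algorithm takes the machines and their costs as input.

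A family of machines is *connected* if its intersection graph is connected. When tokens are placed on item types, a machine *holds* the tokens that lie on its item types.

**Definition 1** A *run* of a machine $F$ is allowed when $F$ holds at most one token. It moves this token, if there is one, to any item type of $F$, possibly the same one. A *play* is a sequence of allowed runs whose machines form a connected family, the union of which contains the starting positions of all tokens. The *width* $\omega=\omega(K)$ is the largest number of tokens in a play.

Runs are reversible, and deleting a token from a play leaves a play. Every token is at some step held by the machine being run. Tokens always occupy distinct item types, since a run never brings two together, and two that start together block every machine containing them. Thus $1\le\omega\le N$.

**Lemma 2** *We have $m\le(N+1)^{\omega+1}$, and $\omega$ can be computed from the machines in time $(m+N)^{O(\omega)}$.*

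*Proof* If the machines shatter a set $\{i_0,\dots,i_k\}$, then machines with traces $\{i_0,i_j\}$, $1\le j\le k$, give a play with tokens resting on $i_1,\dots,i_k$. So no set of size $\omega+2$ is shattered, and the lemma of Sauer (1972) gives $m\le\sum_{j\le\omega+1}\binom Nj$.

To test whether $\omega\ge k$, form the graph on the $N^k$ placements whose edges are the allowed runs. Within a component, one can successively run every machine that is allowed somewhere in it. Hence a play exists if and only if, for some component, a connected subfamily of these machines covers all the tokens. Apply this test for $k=1,2,\dots$ until it fails. $\square$

## 3 An Exact Algorithm

### 3.1 The Structure of Schedules

Let $W=(F_1,\dots,F_L)$ be a sequence of machines. The graph $G(W)$ has vertices $1,\dots,L$. For each item type $i$, it has an edge marked $i$ between every two consecutive occurrences of $i$. A vertex is an *entry* if it is the first occurrence of some item type, and an *exit* if it is the last occurrence of some item type.

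**Lemma 3** *If the machines of $W$ form a connected family, then some set of at most $\omega$ vertices meets every path from an entry to an exit. In particular, the union of a connected family is the union of at most $\omega$ of its members.*

*Proof* By Menger's theorem, it suffices to turn $k$ vertex-disjoint paths from entries to exits into a play with $k$ tokens. The paths may move both forward and backward in time, so we must synchronize them.

Give vertex $j$ the height $2j-1$. Extend each path from its entry down to height $0$, by an edge marked with an item type that first occurs at that entry. Extend it likewise from its exit up to height $2L$. Subdivide the edges so that each step changes the height by one, and give each new point the mark of its edge. All points of even height are marked, and a marked point of height $2j-1$ has its mark outside $F_j$.

Consider the $k$-tuples that consist of one point of each path, all at the same height. Join two tuples if every coordinate moves by one step. The tuples at heights $0$ and $2L$ are unique and have degree one. In any other tuple, let the $l$th point have $u_l$ higher neighbors and $2-u_l$ lower ones. The degree of the tuple is $\prod_lu_l+\prod_l(2-u_l)$, which is even. Hence a walk joins the two tuples of odd degree.

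At each even height of this walk, place token $l$ on the mark of the $l$th point. When the walk passes through height $2j-1$, token $l$ lies in $F_j$ exactly when its point is the vertex $j$. This happens for at most one token, which stays in $F_j$, and the other tokens do not move. The passage is therefore an allowed run of $F_j$. The walk visits every height, so all machines are run and we have a play.

For the last claim, list the family in any order. The occurrences of each item type form a path from an entry to an exit. $\square$

**Lemma 4** *For every sequence $W$ of machines, $G=G(W)$ has treewidth at most $3\omega+1$.*

*Proof* Suppose not. By Seymour and Thomas (1993), one can assign to each vertex set $X$ with $|X|\le3\omega+2$ a component $\beta(X)$ of $G-X$, so that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$.

Let $J$ be an interval of vertices and let $v\in J$. A set *guards the left* of $v$ if it meets every walk that starts at $v$, ends before $J$, and has all its other vertices in $J$. Guarding the right is symmetric. Call $(J,A,B)$ a *trap* if

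- $|A|,|B|\le\omega+1$ and $|A|+|B|\le2\omega+1$, and
- $A$ guards the left and $B$ guards the right of some $v\in J\cap\beta(A\cup B)$.

In a trap, a walk from $v$ that avoids $A\cup B$ cannot leave $J$. So $\beta(A\cup B)\subseteq J$, and all its vertices are guarded in the same way.

The full interval with $A=B=\emptyset$ is a trap. Choose a trap with $J$ shortest. By symmetry, assume $|A|\le\omega$. Remove the first vertex of $J$ to obtain $J'$, and add this vertex to $A$ to obtain $A'$. Then $\beta(A'\cup B)\subseteq J'$, and its vertices are guarded by $A'$ and $B$ with respect to $J'$.

Let $C$ be the component of $G[J']$ containing $\beta(A'\cup B)$. Its machines form a connected family, and $G[C]$ is the graph of the subsequence indexed by $C$. Let $X\subseteq C$ be the set given by Lemma 3 for this subsequence. Choose $v\in\beta(A'\cup B\cup X)$, which is defined because $|A'\cup B\cup X|\le3\omega+2$.

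In $G[C]-X$, the vertex $v$ cannot reach both an entry and an exit of the subsequence. A walk from $v$ that first leaves $J'$ to the left does so from an entry, and one that first leaves to the right does so from an exit. Hence $X$ guards the left or the right of $v$. Since $v$ lies in both $\beta(X\cup B)$ and $\beta(A'\cup X)$, either $(J',X,B)$ or $(J',A',X)$ is a trap. This contradicts the choice of $J$. $\square$

### 3.2 Dynamic Programming Formulation

A *slot* $z$ is a pair consisting of a period $t(z)$ and a machine $F_z$. Sort the $mT$ slots by period, breaking ties by a fixed order of the machines. Add sentinels $\bot$ and $\top$ in periods $0$ and $T+1$, with $F_\bot=F_\top=\mathcal N$.

A *gap* of a slot set $Z$ is a triple $(i,a,b)$, where $a<b$ are consecutive among the members of $Z\cup\{\bot,\top\}$ that contain $i$. Its cost is

$$\gamma(i,a,b)=\sum_{t(a)\le t<t(b)}H^i_{t(a),t}.$$

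For $a=\bot$, the cost is instead infinite if $i$ has positive demand before period $t(b)$, and zero otherwise. By Lemma 1(a) and the monotonicity of holding costs, the JRP is the problem of choosing $Z$ to minimize $\sum_{z\in Z}K(F_z)$ plus the costs of all gaps of $Z$.

A *region* is a set of gaps of a common slot set. Its *endpoints* are the slots that bound its gaps, not counting sentinels. A slot $z$ *lies in* $(i,a,b)$ if $i\in F_z$ and $a<z<b$. It *fits* a region $R$ if, for each $i\in F_z$, it lies in a gap of $R$ belonging to $i$. In that case $R/z$ denotes the region obtained by cutting each of these gaps in two at $z$.

Two gaps of $R$ are adjacent if a slot that fits $R$ lies in both. This divides $R$ into *components*, each of which is itself a connected region. A *state* is a nonempty connected region with at most $3\omega+2$ endpoints.

We define a value $f(R)$ for each state, and write $\bar f(R)$ for the sum of $f$ over the components of a region $R$:

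$$f(R)=\min\begin{cases}\gamma(g)&\text{if }R=\{g\},\\ f(R')+\bar f(R\setminus R')&\text{for each state }R'\subsetneq R,\\ K(F_z)+\bar f(R/z)&\text{for each }z\text{ that fits }R,\text{ if }R\text{ has at most }3\omega+1\text{ endpoints.}\end{cases}\tag{1}$$

These three kinds of *transition* close a gap, split a region, and place an order. All regions whose $f$-values they use are states. Give a gap the weight $2n+1$ if $n$ slots lie in it. Every state on the right of (1) then has smaller total weight than $R$, so the recursion is well founded. The algorithm returns $\bar f(R_0)$, where $R_0=\{(i,\bot,\top):i\in\mathcal N\}$.

### 3.3 Analysis

We first show that few states share the same endpoints.

**Lemma 5** *For a set $Y$ of at most $3\omega+2$ slots, the connected regions made of gaps of $Y$ can be listed in time $(m+N)^{O(\omega^4)}$.*

*Proof* Single gaps are listed directly. Let $R$ be connected with at least two gaps, so that a fitting slot lies in each of them. Fix $a<b$ in $Y\cup\{\bot,\top\}$. Let $E\subseteq F_a\cap F_b$ be the set of $i$ for which $(i,a,b)$ is a gap of $Y$. Let $\mathcal G$ be the family of machines of the fitting slots strictly between $a$ and $b$. For $i\in E$, we have $(i,a,b)\in R$ exactly when $i\in\bigcup\mathcal G$.

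We claim that at most $2\omega$ components of $\mathcal G$ meet $E$. Suppose first that the union of some component $\mathcal G'$ lies inside $F_a\cap F_b$. Consider the gaps in which its slots between $a$ and $b$ lie. These gaps do not extend beyond $a$ or $b$, so every fitting slot lying in one of them is again such a slot. They are therefore closed under adjacency and make up all of $R$. Thus $\mathcal G'$ is the only component.

Otherwise, each component meeting $E$ meets both $F_a$ and $F_b$, and extends outside at least one of them. A component that meets $F_a$ and extends outside it contains a single machine that does both, by connectivity. Choose one such machine from each of these components, and put a token on one of its item types outside $F_a$. The chosen machines are disjoint, so together with $F_a$ they give a play. There are thus at most $\omega$ such components. The same holds for $F_b$, which proves the claim.

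By Lemma 3, the union of each component is a union of at most $\omega$ machines. Hence $R$ is determined by at most $2\omega^2$ machines for each of the $O(\omega^2)$ pairs $(a,b)$. We try all choices and keep the connected regions. $\square$

**Lemma 6** *The value $\bar f(R_0)$ is the optimal cost.*

*Proof* Unfolding (1) from $R_0$ places a set $Z$ of slots and closes each gap of $Z$ exactly once. So $\bar f(R_0)$ is at least the optimal cost.

Conversely, let $Z$ be optimal and let $G$ be the graph of its sequence of machines. We use Lemma 4 and the characterization of treewidth by elimination orderings (see Bodlaender et al. (2012)). The vertices can be numbered $z_1,z_2,\dots$ so that the component $C_j$ of $G[z_1,\dots,z_j]$ containing $z_j$ has at most $3\omega+1$ outside neighbors in $G$. Every component of $G$, and every component of $C_j-z_j$, is some $C_l$.

Let $R_j$ consist of the gaps of $Z\setminus C_j$ in which a slot of $C_j$ lies. Its endpoints are neighbors of $C_j$. All slots of $C_j$ fit $R_j$, and adjacent ones lie in a common gap. So $R_j$ is a state with at most $3\omega+1$ endpoints.

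Call the regions $R_j$ and the single gaps of $Z$ *pieces*. The cost of a piece is the cost of the slots and gaps of $Z$ inside it. The region $R_0$ is a disjoint union of gaps of $Z$ and of the pieces belonging to the components of $G$. Similarly, $R_j/z_j$ is a disjoint union of gaps of $Z$ and of the pieces belonging to the components of $C_j-z_j$. Since pieces are connected, each component of a disjoint union of pieces is again such a union.

We show by induction on weight that if a state $R$ is a disjoint union of pieces, then $f(R)$ is at most their total cost. If there are several pieces, split one off. If $R$ is a gap of $Z$, close it. If $R=R_j$, order $z_j$. In each case the induction hypothesis applies to the resulting states. Applying the claim to the components of $R_0$ completes the proof. $\square$

By Lemma 5, there are $(m+N)^{O(\omega^4)}T^{3\omega+2}$ states and transitions. Indeed, a split introduces no new endpoint, and an order adds one to at most $3\omega+1$. Whether a slot fits depends only on its machine and its position among the endpoints, so each transition takes time polynomial in $m$ and $N$. With Lemmas 2 and 6, this gives our first theorem.

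**Theorem 1** *Given the machines of $K$ and their costs, the submodular JRP can be solved exactly with $(m+N)^{O(\omega^4)}T^{3\omega+2}$ arithmetic operations.*

### 3.4 An Exact Linear Program

Delete the states of infinite value and the transitions that use them or have infinite cost. This step depends only on $K$ and the demands. Introduce a variable $x_e\ge0$ for each remaining transition $e$, and let $c_e$ be its immediate cost, which is $\gamma(g)$, $0$ or $K(F_z)$. For each state $R$, impose

$$\sum_{e\text{ applied to }R}x_e-\sum_{e\text{ producing }R}x_e=\begin{cases}1&\text{if }R\text{ is a component of }R_0,\\0&\text{otherwise.}\end{cases}$$

By (1), $c_e$ is at least the value of the state to which $e$ is applied, minus the values of the states it produces. Multiplying by $x_e$ and summing gives $\sum c_ex_e\ge\bar f(R_0)$. An optimal unfolding of (1) attains equality. Setup costs are linear in the order variables and inventories are linear in the closing variables, so we obtain the following.

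**Theorem 2** *For every cost function and all demands, there is an exact formulation of size $(m+N)^{O(\omega^4)}T^{3\omega+2}$. With the objective $\sum c_ex_e$, it is also exact for nonlinear holding costs.*

## 4 Lower Bounds

Throughout this section, $K$ is a fixed cost function of width $\omega\ge2$.

### 4.1 Stations and Links

A *station* consists of machines $P\subseteq Q$ and an interval of periods divided into $n$ consecutive *rounds*. Each round is a *cell* of every item type in $P$. The whole interval is a cell of every item type in $Q\setminus P$. A station with one round and $P=Q=F$ is a *block* of $F$. We will force each item type to be ordered in each of its cells.

**Lemma 7** *The least setup cost of serving all cells of a station is $(n-1)K(P)+K(Q)$. Whenever it is attained, each round has exactly one nonempty order, this order contains $P$ and lies in $Q$, and each item type of $Q\setminus P$ is ordered exactly once.*

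*Proof* The cost is attained by choosing any one period in each round, and ordering $Q$ in one of them and $P$ in the others.

Now let $S_1,\dots,S_p$ be nonempty orders that cover $P$ in each round, and let $U$ be their union. By submodularity, $K(S_l)-K(S_l\cap P)$ is at least the marginal cost of adding $S_l$ to $P\cup S_1\cup\dots\cup S_{l-1}$. Summing gives

$$\sum_lK(S_l)\ \ge\ \sum_lK(S_l\cap P)+K(U)-K(P)\ \ge\ (n-1)K(P)+K(U).\tag{2}$$

If all cells are served then $U\supseteq Q$, which proves the bound.

Suppose the bound is attained. Then $U=Q$ because $Q$ is closed. By Lemma 1(b), exactly one order in each round meets $P$, and it contains $P$. If an order $S$ were disjoint from $P$, then (2) for the other orders, with union $U'$, would give $K(S)+K(U')\le K(Q)$. This contradicts Lemma 1(b). Finally, if some $i\notin P$ were in two orders, list them as $S_1$ and $S_2$. The marginal cost of $S_2$ would be at most $K(S_2)-K(P+i)<K(S_2)-K(P)$, making (2) strict. $\square$

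A *layout* consists of period 1, which is a cell of every item type, followed by disjoint stations and possibly idle periods. Each cell is either *blank* or *labeled* by a nondecreasing function from its periods to $\{0,\dots,T\}$. The cells in period 1 are blank. Two consecutive cells of an item type are *linked* if both are labeled.

A schedule is *regular* if it serves all cells at the least possible setup cost. By Lemma 7, it orders each item type once in each of its cells and nowhere else. The *value* of a labeled cell is the label of the period of that order. A regular schedule is *consistent* if linked cells have equal values.

**Lemma 8** *For every layout there are demands, linear holding costs and a number $\mu>0$ with the following properties.*

*(a) All consistent schedules have the same cost, and every other feasible schedule costs at least $\mu$ more.*

*(b) On regular schedules, the value of a cell linked to its predecessor is an affine function of one inventory level $I^i_t$ with $h^i_t>0$.*

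*For rational $K$, the data have $O(\log T)$ bits each and are computable in near-linear time, and $1/\mu=O(T^5)$.*

*Proof* Choose $\delta>0$ so that unequal setup costs of schedules differ by at least $\delta$. For rational $K$, take the reciprocal of a common denominator. Put $M=TK(\mathcal N)+\delta$ and $\theta=\delta/(4MNT)$.

Fix an item type $i$ and number its cells $0,\dots,n$. On a cell with label $\ell$, put $\xi=\theta\ell/(2T)$. Define functions $x_j$ and $y_j$ on cell $j$ as follows.

| Cell $j$ is linked to | $x_j$ | $y_j$ |
|---|---|---|
| no cell | $0$ | $0$ |
| both neighbors | $\xi$ | $\xi$ |
| its successor only | $\xi$ | $(\xi+\xi^2/2)/(1+\xi)$ |
| its predecessor only | $(\xi-\xi^2/2)/(1-\xi)$ | $\xi$ |

These functions are nondecreasing with values in $[0,\theta]$. In each row, $y_j-x_j+x_jy_j$ equals $\xi^2/2$ times the number of links of the cell.

For $t$ in cell $j$, let $\eta(t)=j+x_j(t)$ and $D(t)=j+y_j(t)$. For $t\le T+1$ after cell $j$ and before any later cell, let $\eta(t)=j+\theta$ and $D(t)=j+1$. Both functions are nondecreasing. Set

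$$d_{it}=D(t+1)-D(t),\qquad h^i_t=M\big(\eta(t+1)-\eta(t)\big).$$

Since $d_{i1}>0$, feasible schedules serve cell $0$. The holding cost of $i$ is a constant minus $M\Gamma$, where

$$\Gamma=\int_0^{n+1}\max\{\eta(a):i\in S_a,\ D(a)\le v\}\,dv .$$

On $[j,j+1)$ the integrand is at most $j+\theta$, and it is at most $j-1+\theta$ if cell $j$ is missed. If no cell is missed, it is at least $j$ on $[j+\theta,j+1)$ and at least $j-1$ on $[j,j+\theta)$. Writing $\Gamma_0=0+1+\dots+n$, we get $|\Gamma-\Gamma_0|\le\theta T$ if no cell is missed, and $\Gamma\le\Gamma_0+\theta T-1$ otherwise.

Over all item types, the terms $\theta T$ account for a cost of at most $\delta/4$. A missed cell costs $M$, which exceeds the setup cost of a regular schedule by at least $\delta$. Hence every irregular schedule costs at least $\delta/2$ more than every regular one.

For a regular schedule, evaluate $x_j$, $y_j$ and $\xi_j$ at the order in cell $j$, and put $y_{n+1}=0$. Then

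$$\Gamma=\sum_{j=0}^n(j+x_j)(1+y_{j+1}-y_j)=\Gamma_0-\sum_j(y_j-x_j+x_jy_j)+\sum_jx_jy_{j+1}.$$

The product $x_jy_{j+1}$ equals $\xi_j\xi_{j+1}$ if the two cells are linked. Otherwise one of them is blank and the product is zero. Therefore

$$\Gamma=\Gamma_0-\frac12\sum_{j\text{ linked to }j+1}(\xi_j-\xi_{j+1})^2 .$$

This proves (a) with $\mu=\min\{\delta/2,\ M\theta^2/(8T^2)\}$.

For (b), let the cell begin in period $t$ and have its order in period $a$. Then $I^i_{t-1}=D(a)-D(t)=\xi(a)-\xi(t)$, and $h^i_{t-1}\ge M(1-\theta)>0$. $\square$

### 4.2 The Reduction

We first rearrange a play so that information can pass between its tokens. A *position* $(X,A)$ consists of a placement $X$ of the tokens and a machine $A$, the *head*, that holds at most one token. There are two kinds of *move*, both reversible. One is an allowed run of a machine that is equal to or disjoint from the head. The other is a *switch*, which replaces the head by a machine that is nested with it and holds at most one token.

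**Lemma 9** *For every play with starting placement $X_0$, there is a closed walk of moves in which every token is at some time held by the head. It starts at a position $(X_0,A)$ in which $A$ holds a token.*

*Proof* By Lemma 1(c), two switches replace the head by any machine that meets it and holds at most one token.

Let step $j$ of the play run $F_j$ and lead from $X_{j-1}$ to $X_j$. One move joins $(X_{j-1},F_j)$ to $(X_j,F_j)$. We show that $(X_u,F_u)$ is joined to $(X_v,F_v)$ whenever $u<v$ and $F_u$ meets $F_v$, by induction on $v-u$.

Call a step strictly between $u$ and $v$ *dependent* if it is reached from $u$ by an increasing sequence of steps in which consecutive machines intersect. If $F_v$ meets the machine of a dependent step, apply the induction hypothesis along that sequence and then to the pair ending at $v$.

Otherwise, the machines of all dependent steps are disjoint from $F_v$. The machine of any other intermediate step is disjoint from $F_u$ and from those of all earlier dependent steps. Runs of disjoint machines commute, so we may perform these other steps first, with head $F_u$. At this point $F_v$ holds the same tokens as in $X_{v-1}$. Make $F_v$ the head, and then perform the dependent steps and step $v$.

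Since the family is connected, all these positions are mutually reachable. Start at the first step that holds a token, visit them all, and retrace the walk. $\square$

A *box system* has variables $\alpha_1,\dots,\alpha_\omega\in\{0,\dots,\Delta-1\}$ and $r\ge1$ constraints. Each constraint is a list of boxes $B^\sigma_1\times\dots\times B^\sigma_\omega$, indexed by $\sigma=0,\dots,s-1$ and not all empty. A *solution* is an assignment $\alpha$ together with, for each constraint, the index of a box containing $\alpha$.

**Lemma 10** *For every box system there is a layout with $O(rs\Delta)$ periods such that each consistent schedule determines a solution, and every solution arises in this way. Each chosen index is a linear combination of values of cells linked to their predecessors. The implied constant depends only on $K$.*

*Proof* Fix a play with $\omega$ tokens. A *carrier* is a token or one additional marker, the *messenger*. A token carries a number $\alpha s+\sigma$, which encodes a value $\alpha$ of its variable and an index $\sigma$. The messenger carries only an index $\sigma$. We use three gadgets, in which all cells are blank unless stated otherwise.

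*Transfer.* This moves a carrier from $i$ to $i'\ne i$ within a machine $F$ that holds no other carrier. It consists of two blocks of $F$, each with one period for every possible number, in increasing order. In the first block, the cells of $i$ and $i'$ are labeled by this number. In the second, only the cell of $i'$ is labeled.

*Refresh.* This prepares token $j$ for a constraint. Transfer the token from its item type $i$ to some $i'$ and back, with two changes. All labeled cells of $i'$ are labeled by $\alpha$ alone. In the return transfer, the periods with $\alpha\notin B^\sigma_j$ are omitted.

*Coupler.* Let $P\subset Q$ be machines such that $Q$ holds exactly one token, on an item type $i\in Q\setminus P$. Let the messenger lie on, or be created on, some $i'\in P$. Take a station for $P\subset Q$ with rounds $\alpha=0,\dots,\Delta-1$, each having periods $\sigma=0,\dots,s-1$. Label the cell of $i$ by $\alpha s+\sigma$, and label each cell of $i'$ by $\sigma$. If the messenger is to be removed, append a blank one-period block of $P$.

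For each constraint in turn, we append two phases to the layout. The first follows the play and then its reverse, with a transfer for each run that moves a token. It also refreshes each token once, at a moment when the token is held by a running machine with at least two item types. Such a moment exists. Since $\omega\ge2$ and the family is connected, the token starts inside such a machine of the play, and singleton machines cannot move it.

The second phase follows the walk of Lemma 9. The messenger is present exactly when the head holds no token, and it then lies in the head.

- A run that moves a token becomes a transfer. Its machine does not hold the messenger, because it is either a head holding a token or disjoint from the head. Other runs are skipped.
- A switch between two heads that hold a token needs no gadget. They are nested, so the token is the same.
- At a switch between two heads without tokens, the old head transfers the messenger into the new one if necessary.
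- At any other switch, the head $P$ without a token lies inside the head $Q$ with one. We use a coupler that creates or removes the messenger.

Both phases return the tokens to $X_0$ and leave no messenger. The number of gadgets per constraint depends only on $K$, and each has $O(s\Delta)$ periods.

After each gadget, the latest cell of an item type is labeled exactly when a carrier lies on it, apart from tokens not yet used. So the links join precisely the successive cells of one carrier on one item type.

Consider a consistent schedule. A block has a single order, so a transfer preserves the number carried. A refresh preserves $\alpha_j$ and selects a new $\sigma$ with $\alpha_j\in B^\sigma_j$. In a coupler, Lemma 7 shows that $i$ is ordered together with $P$, in some period $(\alpha,\sigma)$. Thus the token and the messenger have the same index. It follows that the index carried inside the head never changes during a second phase. The head holds every token at some time, so all tokens selected the same $\sigma$, and box $\sigma$ contains the assignment.

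This index can be read from the refresh of token 1. It is the value of the last labeled cell of $i$ minus $s$ times the value of the last labeled cell of $i'$, and both cells are linked to their predecessors.

Conversely, take a solution. Let token $j$ carry $\alpha_j$, with index $0$ before its first refresh, and let each refresh select the index given by the solution. In each block, order in the period of the number carried, or in its only period. In a coupler whose token carries $\alpha s+\sigma$, use period $\sigma$ of every round, ordering $Q$ in round $\alpha$ and $P$ in the others. This schedule is consistent. $\square$

### 4.3 The Dichotomy

SETH asserts that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$ (see Impagliazzo and Paturi (2001)).

**Theorem 3** *Let $K$ be a rational cost function of width $\omega\ge2$. Assuming SETH, for no $\varepsilon>0$ can the JRP with cost function $K$ be solved in time $O(T^{\omega-\varepsilon})$, even with linear holding costs and numbers of $O(\log T)$ bits.*

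*Proof* Divide the variables of a $q$-SAT formula into $\omega$ groups of size at most $\lceil n/\omega\rceil$, and let $\alpha_j$ encode an assignment to group $j$. A clause is a union of $q$ boxes, one for each literal. Lemmas 10 and 8 give an instance with $T\le2^{n/\omega}n^{O(q)}$. An optimal schedule is consistent if and only if the formula is satisfiable, and consistency can be checked in near-linear time. For $\varepsilon\le1$, we would therefore solve $q$-SAT in time $2^{(1-\varepsilon/\omega)n}n^{O(q\omega)}$ for every $q$. $\square$

**Theorem 4** *Let $K$ be any cost function of width $\omega\ge2$. For all sufficiently large $T$, there are demands for which every exact formulation has size at least $T^{\omega/2}$.*

*Proof* Kaibel and Weltge (2015) proved that a polyhedron that maps affinely onto $\mathrm{COR}(n)=\mathrm{conv}\{bb^{\mathsf T}:b\in\{0,1\}^n\}$ has at least $1.5^n$ inequalities.

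Encode $b\in\{0,1\}^n$ in $\omega$ groups as above. For each pair $p\le q$, take a constraint with four boxes, one for each value of $(b_p,b_q)$, indexed by

$$\sigma_{pq}=b_p+3b_q-2b_pb_q\in\{0,1,2,3\}.$$

Every $b$ gives exactly one solution. Since $\sigma_{pp}=2b_p$, the indices determine $bb^{\mathsf T}$ linearly. Apply Lemmas 10 and 8, let $h$ be the resulting rates, and let $I^+$ be the vector of inventories with positive rates. The optimal schedules are the consistent ones. An affine map takes the convex hull of their vectors $I^+$ onto $\mathrm{COR}(n)$.

Take an exact formulation for these demands, and let $\Phi$ be its optimal face for the rates $h$. For any vector $g$ and all small $\lambda>0$, adding $\lambda g\cdot I^+$ to the objective keeps the rates nonnegative. This changes the minimum of the formulation by $\lambda\min_\Phi g\cdot I^+$. It changes the optimal cost by $\lambda$ times the minimum of $g\cdot I^+$ over the optimal schedules. These changes agree for every $g$, so $I^+$ maps $\Phi$ onto the convex hull above. The formulation therefore has at least $1.5^n$ inequalities.

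The layout needs $O(n^22^{n/\omega})$ periods and can be padded with idle ones. We may thus take $n=\omega\log_2T-O(\log\log T)$. Since $\log_21.5>1/2$, the bound follows. $\square$

We can now prove the dichotomy.

**Theorem 5** *Let $\mathcal K$ be a class of rational cost functions, each given by its machines and their costs.*

*(a) If $\mathcal K$ has bounded width, then the JRP over $\mathcal K$ is solvable in polynomial time and has exact formulations of size polynomial in $N$ and $T$.*

*(b) If $\mathcal K$ has unbounded width, then it does not have such formulations. If, in addition, $\mathcal K$ is recursively enumerable and FPT $\ne$ W[1], then the JRP over $\mathcal K$ has neither a polynomial-time algorithm nor an FPTAS, even with linear holding costs.*

*Proof* Part (a) follows from Theorems 1 and 2 and Lemma 2. The first claim of (b) follows from Theorem 4.

For the second, we reduce from the W[1]-hard problem of finding a clique of size $k\ge2$ in a graph. Enumerate $\mathcal K$ until a function $K$ of width at least $k$ appears. Find a play and the walk of Lemma 9 by exhaustive search. This takes time depending only on $k$.

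Let the variables range over the vertices. For each $j<l\le k$, take a constraint with one box $\{\alpha_j=u,\ \alpha_l=v\}$ for every ordered pair of adjacent vertices. The resulting instance has polynomial size, up to a factor depending on $k$, and it has a consistent schedule exactly when the clique exists.

Its optimal cost is at most $TK(\mathcal N)$. So if a consistent schedule exists, every schedule with relative error at most $\mu/(2TK(\mathcal N))$ is consistent. A polynomial-time algorithm or an FPTAS would therefore make the clique problem fixed-parameter tractable. $\square$

## 5 The Width of Special Cases

In the tree JRP, the item types are the leaves of a rooted tree with positive node costs, and an order pays for all nodes on the paths from its leaves to the root. In the cardinality JRP, $K(S)=g(|S|)$ for a nondecreasing concave function $g$.

**Theorem 6** *(a) A cost function has width one if and only if it is laminar.*

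*(b) A tree cost function with $N\ge2$ has width $N-1$.*

*(c) A cardinality cost function has width one if $g(j)=\min\{jg(1),g(N)\}$ for all $j$. Otherwise its width is $N-a$, where $a$ is the largest index with $g(a)=ag(1)$.*

*(d) Suppose the item types are the leaves of a rooted tree with at most $\rho$ children per node, and every machine is the set of leaves below a set of sibling nodes. Then the width is at most $\rho$.*

*Proof* (a) By Lemma 1, $K$ is laminar exactly when its machines are. A connected laminar family has a member containing its whole union. This member holds every token, so there is only one token. Two crossing machines $A$ and $B$ give a play with tokens in $A\setminus B$ and $B\setminus A$.

(b) Every nonempty set is closed because leaves have positive cost, and is a machine because the root does. The machines $\{1,i\}$ give a play with tokens on $2,\dots,N$. Conversely, a play with $k\ge2$ tokens runs a machine $F$ with $|F|\ge2$, and at that moment $k\le N-|F|+1$.

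(c) Sets of sizes $2,\dots,a$ are not machines. By concavity, a larger set is a machine whenever it is closed. In the first case, the only possible machines are the singletons and $\mathcal N$. In the second, $g(a+1)<g(N)$, so all sets of size $a+1$ are machines. Those containing a fixed set of size $a$ give a play with $N-a$ tokens, and the count in (b) shows that this is the maximum.

(d) Let $v$ be the lowest node above all item types of a play. If $v$ is a leaf, there is one token. Otherwise, each machine of the play lies below one child of $v$ or is a union of the leaf sets of children. By connectivity, each child used by the play has its leaf set contained in some machine of the play. The number of tokens below this child cannot change before such a machine is first run, so it is initially at most one. $\square$

Part (d) gives a polynomial-time algorithm for each fixed $\rho$, at any depth and with crossing machines at every level.

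A small departure from laminarity can also create large width. Suppose there is a regular item type $p_j$ and a special item type $q_j$ of each grade $j=1,\dots,n$. An order pays its highest grade, plus a surcharge of one if it includes a special item type. Without the surcharge, this cost is laminar. With it, the machines are the sets $A_j$ of all item types of grade at most $j$, and their regular parts $B_j$. Put tokens on $q_1,\dots,q_{\lfloor n/2\rfloor}$. For $j=1,\dots,\lfloor n/2\rfloor$, move token $j$ to $p_1$ using $A_j$, and then to $p_{n+1-j}$ using $B_{n+1-j}$. This is a play, so the class has unbounded width. If tokens could not move, at most two could be placed, since the machines form two chains. Movement is thus essential to Definition 1.

## 6 Conclusion

A single parameter of the setup cost governs both the time needed to solve the submodular JRP, under standard complexity assumptions, and the size of its exact linear programs. It depends only on which sets are machines, and the laminar case is its lowest level.

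Several questions remain. Under SETH, the best exponent of $T$ lies between $\omega$ and $3\omega+2$, and we do not know its exact value. Our lower bounds use holding rates that vary over time, and our algorithm needs the list of machines rather than a value oracle. It would also be interesting to characterize the classes of cost functions that admit a polynomial-time approximation scheme.
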